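\documentclass[11pt, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Universal Registration of Correlated Images\\ and Reflection Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the registration of images with spatially correlated pixels when the channel between the images is unknown. For independent pixels, the maximum mutual information (MMI) method is known to match the error exponent of maximum likelihood. We show that for correlated pixels the existence of such a universal method is governed by reflection positivity of the image prior. For every reflection positive random field, including the Ising, Potts and total variation priors at all temperatures, we find the exact error exponent for estimating a translation, and we give a decoder that attains it without knowing the channel. For Markov chains with positive transition probabilities the condition is also necessary: a universal decoder exists if and only if the chain is reversible with nonnegative eigenvalues. When the eigenvalues are strictly positive, ignorance of the channel costs only a constant factor in error probability. In contrast, MMI fails to be universal for every such chain that has memory.
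\end{abstract}

\section{Introduction}

Image registration recovers the transformation that brings two pictures of one scene into alignment. When the pictures come from different devices, the relation between their intensities is usually unknown. The standard remedy is to choose the alignment that maximizes the empirical mutual information between them \cite{ViolaW,Pluim}.

The claim that this MMI method is optimal rests on a model with independent pixels. Stein, Ziv and Merhav \cite{SZM} showed that the delay of a memoryless signal can be estimated universally, with the error exponent of the maximum likelihood (ML) decoder. Raman and Varshney \cite{RV18} extended this to images transformed by permutations with few cycles and fixed points. In \cite{RV20}, the starting point of the present work, they gave finite-sample achievability bounds and bounded the gap between MMI and ML. They left open a converse and a finite-sample analysis of universal decoders, and they set aside sources with memory as much harder to analyze. Yet memory is what makes precise registration difficult, since a real image closely resembles its own shift by one pixel. Analyses that go beyond independent pixels address other questions, such as why MMI is correct \cite{Tagare} or how small the mean squared error can be in additive Gaussian noise \cite{Aguerrebere}.

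The general theory of universal decoding does not settle the matter. It covers channels with memory and arbitrary input laws \cite{FederL,ElkayamF}, as well as asynchronous source coding \cite{Merhav}, but it relies on independently drawn codewords or bins. In registration the competing codewords are overlapping windows of a single image. The competitive minimax test of Feder and Merhav \cite{FederM} is universal whenever some test is, but deciding whether one is remains a separate problem, and the answer can be negative \cite{Huleihel}.

The property that decides it here is reflection positivity. It was introduced in quantum field theory \cite{OS} and became a main tool for proving phase transitions in lattice models \cite{FILS,Biskup}. The usual Markov random field priors for images \cite{Geman} have it. To our knowledge it has not previously been connected to registration or to universal decoding.

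In this paper we estimate a translation between a stationary random image and a noisy copy of part of it, and prove the following.
\begin{itemize}
\item For every reflection positive image, in any dimension, the optimal error exponent is that of a one-pixel shift and equals a free energy difference (Thm.~\ref{thm:ml}). No mixing assumption is needed. For the planar Ising prior the exponent has a closed form.
\item One decoder attains this exponent for all channels, with an explicit finite-sample bound (Thm.~\ref{thm:univ}). It maximizes a function of the joint histogram that generalizes mutual information.
\item A Markov chain admits a universal decoder if and only if it is reflection positive. A nearest-neighbor smoothness penalty yields one at all temperatures if and only if it is of negative type (Thm.~\ref{thm:iff}).
\item For reversible chains with positive eigenvalues we determine the error probability up to a constant factor, and the universal decoder achieves it (Thm.~\ref{thm:const}). MMI is not universal for any chain with memory (Thm.~\ref{thm:mmi}).
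\end{itemize}
The decoder uses the law of the reference image. For chains we show that this knowledge is in general necessary, and that it can be dropped when the reference is much longer than the copy (Thm.~\ref{thm:source}).

Sec.~\ref{sec:model} sets up the model. Sec.~\ref{sec:aware} treats a known channel, and Sec.~\ref{sec:univ} an unknown one. Sec.~\ref{sec:delay} gives the sharper results for delay estimation, and Sec.~\ref{sec:conc} concludes.

\section{System Model}\label{sec:model}

The reference image is a stationary random field $X=(X_i)_{i\in\Z^d}$ with law $\mu$ and values in $[r]=\{1,\dots,r\}$. Its one-pixel marginal $p$ has full support. The second image $Y$ lives on the window $\Lambda=[L]^d$, has $n=L^d$ pixels, and takes values in $[s]$, $s\ge2$. The unknown shift $\tau$ is independent of $X$ and uniform on $\Pi=\{0,\dots,m-1\}^d$, where $m\ge2$ and $M=|\Pi|$.

For any nonnegative $r\times s$ matrix $V$, write
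\[
V^n_t(x,y)=\prod_{i\in\Lambda}V(y_i|x_{i+t}).
\]
Given $X$ and $\tau=t$, the image $Y$ has law $W^n_t(X,\cdot)$, where $W$ is a discrete memoryless channel. A decoder $\Phi$ observes $Y$ and the restriction of $X$ to $\Lambda+\Pi$. This is the delay model of \cite[Sec.~IV]{RV20} in $d$ dimensions, except that the pixels are dependent and the window slides without wrapping around.

Let $\hat P_t$ be the joint type of the pairs $(X_{i+t},Y_i)$, $i\in\Lambda$. The MMI decoder maximizes the mutual information $I(\hat P_t)$ over $t\in\Pi$. Logarithms are natural. In asymptotic statements $L\to\infty$, and $m$ may vary subject to $\log M=o(n)$. Positive constants $c,C$ do not depend on $n$ or $m$ and may change between lines.

\begin{defn}
Let $P_e(\Phi;W)$ be the probability that $\Phi\neq\tau$. Let $P_e^*(W)$ be its minimum over all decoders, which ML attains. A sequence of decoders that does not depend on $W$ is \emph{universal for $\mu$} if $P_e(\Phi;W)\le e^{o(n)}P_e^*(W)$ for every channel $W$.
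\end{defn}

A function is \emph{local} if it depends on finitely many pixels. Given an axis $j$ and $h\in\{0,\frac12\}$, let $\theta_h$ be the reflection $i_j\mapsto 2h-i_j$, acting also on images and on functions of images.

\begin{defn}
The law $\mu$ is \emph{reflection positive} if, for each axis $j$ and both values of $h$, it is invariant under $\theta_h$ and
\[
\E[F\cdot\theta_hF]\ge0
\]
for every real local function $F$ of the pixels with $i_j\le0$.
\end{defn}

Two classes of sources will recur.
\begin{itemize}
\item A \emph{Markov source} is a stationary chain ($d=1$) whose transition matrix $K$ has positive entries. Reflection invariance means reversibility. In that case, with $f=\E[F|X_0]$, the two expectations above are $\ip ff$ and $\ip f{Kf}$ in $L^2(p)$. So the source is reflection positive exactly when $K$ is reversible with nonnegative eigenvalues.
\item A \emph{Gibbs source} has a symmetric penalty $\rho:[r]^2\to\R$ and an inverse temperature $\beta\ge0$. It is a limit point of the laws proportional to $\exp(-\beta\sum_{i\sim i'}\rho(x_i,x_{i'}))$ on growing tori of even side. The penalty is of \emph{negative type} if $\sum_{a,a'}u_au_{a'}\rho(a,a')\le0$ whenever $\sum_au_a=0$. The matrix $(e^{-\beta\rho(a,a')})$ is then positive semidefinite \cite{Schoenberg}, which makes the source reflection positive for every $\beta$ \cite{FILS,Biskup}. Examples are the Ising and Potts penalties and $|a-a'|^q$ for $0<q\le2$.
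\end{itemize}

We will use the usual change of measure. If $\frac1n\log(dR_n/dP_n)\to a$ in $R_n$-probability, then events of $R_n$-probability at least $\frac12$ have $P_n$-probability at least $e^{-na-o(n)}$.

\section{Channel-Aware Image Registration}\label{sec:aware}

In this section $\mu$ is reflection positive. For nonnegative matrices $V,V'$, the confusion between two alignments that differ by $t$ is measured by the Bhattacharyya coefficient
\begin{equation}\label{eq:Z}
Z_t(V,V')=\E\sum_y\sqrt{V^n_0(X,y)\,V'^{\,n}_t(X,y)}
=\E\prod_{i\in\Lambda}\sum_{y\in[s]}\sqrt{V(y|X_i)V'(y|X_{i+t})}.
\end{equation}
Allowing $V\ne V'$ will be essential when the channel is unknown.

\subsection{Transfer Operators}

We begin with a vector-valued form of the Osterwalder--Schrader construction \cite{OS}. Fix an axis, say the first, and let $\xi_k$ be the layer of pixels with $i_1=k$. The forms $\ip FG_h=\E[F\cdot\theta_hG]$ on local functions of $(\xi_k)_{k\le0}$ are symmetric and positive semidefinite. Removing null vectors and completing gives Hilbert spaces $\calH_0$ and $\calH_{1/2}$. The constant $1$ is a unit vector in both.

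Let $\sigma G$ be $G$ with each $\xi_k$ replaced by $\xi_{k-1}$. For a local function $b$ of one layer with values in $[0,\infty)^N$, set
\[
A_bF=F\,b(\xi_0),\qquad A_b^*G=b(\xi_0)\cdot\sigma G,
\]
where $F$ is scalar and $G$ is $\R^N$-valued.

\begin{lemma}\label{lem:op}
These formulas define a bounded operator $A_b:\calH_0\to\calH_{1/2}\otimes\R^N$ and its adjoint. If
\[
z_k=\E\prod_{l=1}^k b(\xi_l)\cdot b(\xi_{l+1}),
\]
then $z_k^{1/k}$ is nondecreasing and tends to $\|A_b\|^2$. If $N=1$, then $\big(\E\prod_{l=1}^kb(\xi_l)^2\big)^{1/k}$ is also nondecreasing.
\end{lemma}
\begin{IEEEproof}
We have $\theta_0\sigma G=\theta_{1/2}G$, and $\theta_0$ fixes $\xi_0$. Hence $\ip{A_bF}G_{1/2}=\ip F{A_b^*G}_0$ for local functions. Also $A_b^*A_bF=(b(\xi_0)\cdot b(\xi_{-1}))\,\sigma F$. If $\|F\|_0\le1$ and $k$ is a power of two, repeated use of the Cauchy--Schwarz inequality gives
\[
\|A_bF\|^2\le\ip F{(A_b^*A_b)^kF}_0^{1/k}\le(\|F\|_\infty^2z_k)^{1/k}.
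\]
Thus $\|A_b\|^2\le\limsup z_k^{1/k}<\infty$. By the spectral theorem, $z_k=\ip1{(A_b^*A_b)^k1}_0$ is the $k$th moment of a probability measure on $[0,\|A_b\|^2]$. So $z_k^{1/k}$ is nondecreasing and at most $\|A_b\|^2$. For $N=1$, the last expectation in the statement equals $\ip1{(A_bA_b^*)^k1}_{1/2}$, which is again a moment.
\end{IEEEproof}

\subsection{The Hardest Shift}

The next inequality compares every shift, under any two channels, with a one-pixel shift under a single channel. Let $e_j$ be the $j$th unit vector.

\begin{lemma}\label{lem:key}
The limits $\lambda_j(V)=\lim_{L\to\infty}Z_{e_j}(V,V)^{1/n}$ exist. Put $\lambda(V)=\max_j\lambda_j(V)$. For all nonnegative $V,V'$, all $L$, and all $t\ne0$,
\begin{equation}\label{eq:key}
Z_t(V,V')\le\big(\lambda(V)\lambda(V')\big)^{n/2}.
\end{equation}
Moreover $1/s\le\lambda(W)\le1$ for every channel $W$.
\end{lemma}
\begin{IEEEproof}
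Define $Z_{e_j}(V,V)$ for a general box $\Lambda'$ by \eqref{eq:Z}. Its $|\Lambda'|$th root is nondecreasing in each side length. Along axis $j$ this is the first claim of Lem.~\ref{lem:op}, with $b$ the tensor product of the vectors $\sqrt{V(\cdot|X_i)}$ over a cross-section of the box. Along another axis it is the second claim, with $b^2$ the product of the factors of \eqref{eq:Z} in one layer. So $\lambda_j(V)$ exists and is the supremum of these roots over all boxes.

We have $Z_t(V,V')=Z_{-t}(V',V)$, so after relabeling the axes we may assume $t=(t_1,t')$ with $t_1\ge1$. Let
\[
b(\xi)=\bigotimes_{i\in[L]^{d-1}}\sqrt{V(\cdot|\xi(i))},\qquad
b'(\xi)=\bigotimes_{i\in[L]^{d-1}}\sqrt{V'(\cdot|\xi(i+t'))}.
\]
Then $Z_t(V,V')=\E\prod_{l=1}^Lb(\xi_l)\cdot b'(\xi_{l+t_1})$. By Lem.~\ref{lem:op} and stationarity,
\[
\|A_b\|^2\le\lambda(V)^{L^{d-1}},\qquad\|A_{b'}\|^2\le\lambda(V')^{L^{d-1}}.
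\]
The operator $A_1$ of the scalar constant $1$ has norm one.

We now build the product one layer at a time, keeping each unmatched vector $b(\xi_l)$ in its own tensor factor. Start from $\Psi_1=1\in\calH_0$. For $k=1,\dots,L+t_1-1$, obtain $\Psi_{k+1}$ from $\Psi_k$ in two steps, each acting as the identity on the factors not mentioned:
\begin{enumerate}
\item if $k\le L$, apply $A_b$, creating a factor labeled $k$; otherwise apply $A_1$;
\item if $k\ge t_1$, apply $A_{b'}^*$, removing the factor labeled $k+1-t_1$; otherwise apply $A_1^*$.
\end{enumerate}
By induction, $\Psi_k$ is the translate by $-k$ layers of
\[
\prod_{l\le L,\ l+t_1\le k}b(\xi_l)\cdot b'(\xi_{l+t_1})\ \bigotimes_{l\le L,\ l<k<l+t_1}b(\xi_l),
\]
where $l\ge1$. Hence $Z_t(V,V')=\ip1{\Psi_{L+t_1}}_0\le\|A_b\|^L\|A_{b'}\|^L$, which gives \eqref{eq:key}.

For a channel, each factor in \eqref{eq:Z} is at most one. The one-pixel box and Cauchy--Schwarz give
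\[
\lambda(W)\ge\sum_y\big\|\sqrt{W(y|X_0)}\big\|_{1/2}^2\ge\sum_y\Big(\E\sqrt{W(y|X_0)}\Big)^2\ge\frac1s .
\]
\end{IEEEproof}

\subsection{Converse and Error Exponent}

A second use of reflection shows that the Bhattacharyya bound is tight. Let $L=2k+1$ and fix an axis, again written as the first. Define the tilted law
\begin{equation}\label{eq:nu}
\nu(dx,y)=\frac{\mu(dx)\sqrt{W_0^n(x,y)W^n_{e_1}(x,y)}}{Z_{e_1}(W,W)}.
\end{equation}
Think of $y_i$ as sitting on the bond from $i$ to $i+e_1$. Split the log-likelihood ratio as $\log(W_0^n/W^n_{e_1})=S-S'$, where
\[
S=\sum_{i\in\Lambda:\,i_1\le k+1}\log W(y_i|x_i)-\sum_{i\in\Lambda:\,i_1\le k}\log W(y_i|x_{i+e_1}).
\]
Then $S'$ is the mirror image of $S$ in the hyperplane $i_1=k+\frac32$. Both are finite $\nu$-almost surely.

\begin{lemma}\label{lem:conv}
If $\calA$ is a union of $N$ disjoint intervals of length at most $\delta\ge0$, then
\[
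P_e^*(W)\ge\frac{e^{-\delta/2}}{3N}\,Z_{e_1}(W,W)\,\nu(S\in\calA,\,S'\in\calA).
\]
\end{lemma}
\begin{IEEEproof}
Write $Z=Z_{e_1}(W,W)$. The set $\Pi$ contains at least $M/3$ disjoint pairs $\{t,t+e_1\}$. For any decoder, the two conditional error probabilities in a pair sum to at least
\[
\E\sum_y\min(W^n_0,W^n_{e_1})=Z\,\E_\nu e^{-|S-S'|/2}.
\]

Let $v$ denote the outputs on the middle bonds, those with $i_1=k+1$. For a set $D\subset\R$, take the product of the factors $\sqrt W$ in \eqref{eq:nu} whose pixel lies left of the hyperplane. Multiply it by $\mathbf 1\{S\in D\}$ and sum over the outputs with $i_1\le k$. Call the result $F_{D,v}(x)$. With $\theta$ the reflection in the hyperplane,
\[
Z\,\nu(S\in D,\,S'\in D')=\sum_v\E[F_{D,v}\cdot\theta F_{D',v}].
\]
The right side is a positive semidefinite form, and $F_{D,v}$ is additive in $D$. If $D_1,\dots,D_N$ are the intervals of $\calA$, Cauchy--Schwarz therefore gives
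\[
\nu(S\in\calA,\,S'\in\calA)\le N\sum_{l}\nu(S\in D_l,\,S'\in D_l)\le N\,\nu(|S-S'|\le\delta).
\]
Combining the two bounds proves the lemma.
\end{IEEEproof}

\begin{theorem}\label{thm:ml}
Let $\mu$ be reflection positive and let $W$ be any channel. Then
\begin{equation}\label{eq:ml}
\frac{\max_jZ_{e_j}(W,W)}{3(n+1)^{rs}}\le P_e^*(W)\le M\lambda(W)^n,
\end{equation}
where the lower bound is for odd $L$. Consequently
\[
\lim_{L\to\infty}-\frac1n\log P_e^*(W)=-\log\lambda(W).
\]
If $\mu$ is also a Markov or Gibbs source, there is a constant $C$, independent of $W$, such that for all $L$,
\begin{equation}\label{eq:surface}
P_e^*(W)\ge(n+1)^{-rs}e^{-CL^{d-1}}\lambda(W)^n.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is the union bound combined with \eqref{eq:key}. For the lower bound, note that $S$ is a linear combination of the $rs$ numbers $\log W(y|x)$, and each integer coefficient takes at most $n+1$ values. Apply Lem.~\ref{lem:conv} with $\delta=0$ and $\calA$ the set of values of $S$. For fixed $m$, $P_e^*$ is nonincreasing in $L$, so even $L$ can be replaced by $L+1$. The limit follows.

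For Markov and Gibbs sources, the conditional law of a box of side at most $L+1$, given all other pixels, is at most $e^{CL^{d-1}}$ times its marginal law. Choose $j$ with $\lambda_j(W)=\lambda(W)$ and tile a large box by translates of $\Lambda\cup(\Lambda+e_j)$. In \eqref{eq:Z} for the large box, drop the factors that are not internal to a tile; each is at most one. Letting the box grow gives
\[
\lambda(W)^{n+L^{d-1}}\le e^{CL^{d-1}}Z_{e_j}(W,W).
\]
Since $\lambda(W)\ge1/s$, this proves \eqref{eq:surface} for odd $L$. Passing to $L+1$ only changes $C$.
\end{IEEEproof}

For a Markov source, $\lambda(V)$ is the Perron root of the $r\times r$ matrix
\begin{equation}\label{eq:perron}
K(x,x')\sum_y\sqrt{V(y|x)V(y|x')}.
\end{equation}
For black and white planar images, Onsager's solution \cite{Onsager} gives a closed form.

\begin{corollary}
Let $\mu$ be the Ising source on $\Z^2$, with pixel values $\pm1$, penalty $\rho(a,a')=-aa'$ and any $\beta\ge0$. Suppose $\sum_y\sqrt{W(y|1)W(y|{-1})}=e^{-2\gamma}>0$. Then the optimal error exponent is $\gamma+\calF(\beta,\beta)-\calF(\beta+\gamma,\beta)$, where
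\[
\calF(a,a')=\log2+\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log\big[\cosh2a\cosh2a'-\sinh2a\cos u-\sinh2a'\cos v\big]\,du\,dv .
\]
\end{corollary}
\begin{IEEEproof}
Here $Z_{e_j}(W,W)=e^{-\gamma n}\,\E\exp(\gamma\sum_{i\in\Lambda}X_iX_{i+e_j})$. Up to a factor $e^{O(L)}$, the expectation is the ratio of the Ising partition functions with couplings $(\beta+\gamma,\beta)$ and $(\beta,\beta)$. Their free energies per site are given by $\calF$.
\end{IEEEproof}

The exponent is singular on the curve $\sinh(2\beta)\sinh(2\beta+2\gamma)=1$. Registration can thus undergo a phase transition as the channel improves, even when the image itself is far from critical.

\section{Universal Registration: Relationship to Reflections}\label{sec:univ}

\subsection{A Universal Decoder}

For a reflection positive source and a joint type $T$, define
\begin{equation}\label{eq:J}
J(T)=\sup_{V\ge0:\ \lambda(V)>0}\Big\{\sum_{x,y}T(x,y)\log V(y|x)-\log\lambda(V)\Big\}.
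\end{equation}
The matrices $V$ need not be stochastic. Since $\lambda(cV)=c\lambda(V)$, we may restrict to $\lambda(V)=1$. The function $\log\lambda(V)$ is convex in the entries of $\log V$, so \eqref{eq:J} is a concave maximization in $rs$ variables. The decoder is
\[
\Phi_J=\arg\max_{t\in\Pi}J(\hat P_t),
\]
with ties broken arbitrarily. It has the form of the competitive minimax test of \cite{FederM}, in which each likelihood is divided by the error probability attainable under that hypothesis. Inequality \eqref{eq:key} is what makes this test succeed.

\begin{theorem}\label{thm:univ}
Let $\mu$ be reflection positive. For every channel $W$ and all $L$ and $m$,
\begin{equation}\label{eq:univ}
P_e(\Phi_J;W)\le M(n+1)^{rs}\lambda(W)^n.
\end{equation}
Hence $\Phi_J$ is universal for $\mu$. If $\mu$ is also a Markov or Gibbs source, then
\[
\sup_W\frac{P_e(\Phi_J;W)}{P_e^*(W)}\le M(n+1)^{2rs}e^{CL^{d-1}}.
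\]
\end{theorem}
\begin{IEEEproof}
By stationarity we may translate the true shift to $0$. Put $U=W/\lambda(W)$. An error requires a competitor $t\ne0$ with
\[
J(\hat P_t)\ge J(\hat P_0)\ge\tfrac1n\log U_0^n(X,Y).
\]
The last quantity is at most $\log s$. Fix $\eta>0$. For each type $T$, choose $V_T$ with $\lambda(V_T)=1$ and
\[
\sum T\log V_T\ge\min\{J(T),\log s\}-\eta/n.
\]
An error due to $t$, with $\hat P_t=T$, implies $(V_T)^n_t\ge e^{-\eta}U_0^n$. This event has probability at most
\begin{equation}\label{eq:pair}
\E\sum_{y:\,W_0^n>0}W_0^n\left(\frac{e^\eta(V_T)^n_t}{U^n_0}\right)^{1/2}=e^{\eta/2}\lambda(W)^nZ_t(U,V_T)\le e^{\eta/2}\lambda(W)^n,
\end{equation}
by \eqref{eq:key}. Sum over $t$ and over the at most $(n+1)^{rs}$ types, and let $\eta\to0$. The remaining claims follow from Thm.~\ref{thm:ml}.
\end{IEEEproof}

\begin{remark}
For independent pixels, $\lambda(V)$ is the squared operator norm of the matrix $G(x,y)=\sqrt{p(x)V(y|x)}$. Jensen's inequality gives
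\[
\log\|G\|\ge\log\sum_{x,y}\sqrt{T_X(x)T_Y(y)}\,G(x,y)\ge\sum T\log\frac{G\sqrt{T_XT_Y}}T,
\]
with equality at $G=T/\sqrt{T_XT_Y}$. Therefore
\[
J(T)=2I(T)+D(T_X\|p)-H(T_Y).
\]
When all alignments have the same marginals, as with cyclic shifts, maximizing $J$ is exactly MMI.
\end{remark}

\subsection{Necessity of Reflection Positivity}

Without reflection positivity, a shift can imitate a change of channel. For example, if neighboring pixels tend to be opposite, then a shifted image resembles a photographic negative. We now show that a similar ambiguity arises whenever the correlation between neighbors is asymmetric or has a negative direction.

On the mean-zero subspace of $L^2(p)$, define operators $\Gamma_t$ by $\ip f{\Gamma_tg}=\E[f(X_0)g(X_t)]$. We use two conditions.
\begin{itemize}
\item[(A)] There is $C$ such that $\E e^{G-\E G}\le\exp(C\sum_ic_i^2)$ for every local $G$, where $c_i$ is the largest change in $G$ caused by changing pixel $i$.
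\item[(B)] The operator $\Gamma=\Gamma_{e_j}$ is the same for all $j$, and $\sup_{\|t\|_1\ge2}\|\Gamma_t\|<\|\Gamma\|<1$.
\end{itemize}

\begin{lemma}\label{lem:nec}
Assume (A) and (B), and suppose $\Gamma$ is not a self-adjoint positive semidefinite operator. Then there are two binary-output channels and $\delta>0$ such that, for all large $n$, every decoder has $P_e(\Phi;W)\ge e^{\delta n}P_e^*(W)$ for at least one of the two.
\end{lemma}
\begin{IEEEproof}
For nonzero mean-zero $f,g$, let
\[
h(f)=\inf_{t\ne0}\|f(X_0)-f(X_t)\|_2>0,\qquad\Delta(f,g)=\|f(X_0)-g(X_{e_1})\|_2 .
\]

\emph{Step 1: some pair satisfies $2\Delta(f,g)<h(f)+h(g)$.} Suppose not. Let $\kappa=\|\Gamma\|$ and take unit vectors with $\ip f{\Gamma g}=\kappa$. Then $\Delta(f,g)^2=2-2\kappa$, while $h(f)^2$ and $h(g)^2$ are at least $2-2\kappa$. So equality holds, and (B) forces $\ip f{\Gamma f}=\kappa$. Hence $\Gamma f=\Gamma^*f=\kappa f$.

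For $u,v$ orthogonal to $f$ and small $\eta$, condition (B) gives
\begin{align*}
h(f+\eta u)^2&=2-2\kappa+2\eta^2\big(\|u\|^2-\ip u{\Gamma u}\big),\\
\Delta(f+\eta u,f+\eta v)^2&=2-2\kappa+\eta^2\big(\|u\|^2+\|v\|^2-2\ip u{\Gamma v}\big).
\end{align*}
Comparing the $\eta^2$ terms of the square roots yields
\[
\ip u{\Gamma u}+\ip v{\Gamma v}\ge2\ip u{\Gamma v}.
\]
Taking $v=0$ gives $\ip u{\Gamma u}\ge0$. Taking $v=u+\epsilon w$ and letting $\epsilon\to0$ from both sides gives $\ip w{\Gamma u}=\ip u{\Gamma w}$. Thus $\Gamma$ is self-adjoint and positive semidefinite, a contradiction.

\emph{Step 2: the channel-aware error.} Fix a pair from Step 1 and write $\Delta=\Delta(f,g)$. For small $\epsilon$, let $W_f(\pm|x)=(1\pm\epsilon f(x))/2$, and define $W_g$ likewise. Then
\[
\log\sum_y\sqrt{W_f(y|x)W_f(y|x')}=-\frac{\epsilon^2}8(f(x)-f(x'))^2+O(\epsilon^3).
\]
Apply (A) to $-\frac{\epsilon^2}8\sum_{i\in\Lambda}(f(X_i)-f(X_{i+t}))^2$. It involves at most $2n$ pixels, each with $c_i=O(\epsilon^2)$. This bounds $Z_t(W_f,W_f)$ uniformly in $t\ne0$, and so
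\begin{equation}\label{eq:lowsnr}
P_e^*(W_f)\le M\exp\big(-n[\epsilon^2h(f)^2/8-O(\epsilon^3)]\big).
\end{equation}
The same holds for $g$.

\emph{Step 3: confusing the two channels.} Put $\alpha=h(f)/(h(f)+h(g))$, so that $\alpha\Delta<h(f)/2$ and $(1-\alpha)\Delta<h(g)/2$. Let $t,t+e_1\in\Pi$. Under an auxiliary law $R$, draw $X\sim\mu$ and then independent signs $Y_i$ with means
\[
\epsilon\big[(1-\alpha)f(X_{i+t})+\alpha g(X_{i+t+e_1})\big].
\]
The divergence per pixel of $R$ from the hypothesis $(W_f,t)$ is $\epsilon^2\alpha^2\Delta^2/2+O(\epsilon^3)$. From the hypothesis $(W_g,t+e_1)$ it is $\epsilon^2(1-\alpha)^2\Delta^2/2+O(\epsilon^3)$. By (A) and conditional independence, both log-likelihood ratios have variance $O(n)$.

One of the events $\{\Phi\ne t\}$ and $\{\Phi\ne t+e_1\}$ has $R$-probability at least $\frac12$. The same alternative holds for at least $M/4$ values of $t$. If it is the first, a change of measure gives
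\[
P_e(\Phi;W_f)\ge\exp\big(-n[\epsilon^2\alpha^2\Delta^2/2+O(\epsilon^3)]-o(n)\big).
\]
For a small fixed $\epsilon$, this exceeds \eqref{eq:lowsnr} by an exponential factor. The second alternative gives the same conclusion for $W_g$.
\end{IEEEproof}

\begin{theorem}\label{thm:iff}
\begin{enumerate}
\item A Markov source admits a universal decoder if and only if it is reversible with nonnegative eigenvalues.
\item In every dimension, the Gibbs sources with penalty $\rho$ admit universal decoders for all $\beta\ge0$ if and only if $\rho$ is of negative type. Otherwise there is no universal decoder for any sufficiently small $\beta>0$.
\end{enumerate}
In the negative cases the exponential loss of Lem.~\ref{lem:nec} occurs, even if the channel is known to be one of two.
\end{theorem}
\begin{IEEEproof}
Sufficiency is Thm.~\ref{thm:univ}. For necessity we check the hypotheses of Lem.~\ref{lem:nec}.

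Markov sources satisfy (A) by the bounded differences inequality for Markov chains \cite{Paulin}. Here $\Gamma$ is the restriction of $K$ to mean-zero functions, $\Gamma_t=\Gamma^t$ for $t\ge1$, and $\|\Gamma\|<1$ because $K$ has positive entries. If the source is not reflection positive, then $\Gamma$ is not self-adjoint and positive semidefinite. In particular $\Gamma\neq0$, so (B) holds.

For small $\beta$, a Gibbs source satisfies Dobrushin's uniqueness condition. It is then invariant under the lattice symmetries and satisfies (A) \cite{Kulske}. Its covariances obey $\|\Gamma_t\|\le C(C\beta)^{\|t\|_1}$ \cite[Ch.~8]{Georgii}. Delete the bond between $0$ and $e_1$. The same estimate makes these two pixels independent up to $O(\beta^2)$, and each is uniform up to $O(\beta)$. Restoring the factor $e^{-\beta\rho}$ shows that, when $\sum_af(a)=0$,
\[
\mathrm{Cov}(f(X_0),f(X_{e_1}))=-\frac\beta{r^2}\sum_{a,a'}\rho(a,a')f(a)f(a')+O(\beta^2).
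\]
If $\rho$ is not of negative type, this is at most $-c\beta$ for some $f$. So $\Gamma$ is not positive semidefinite and $\|\Gamma\|$ is of order $\beta$. The operators with $\|t\|_1\ge2$ have norm $O(\beta^2)$, which gives (B).
\end{IEEEproof}

\section{Universal Delay Estimation: The Cost of Universality}\label{sec:delay}

We now take $d=1$ and a Markov source. When $M$ is polynomial in $n$, Thms.~\ref{thm:univ} and \ref{thm:iff} say that the cost of not knowing the channel is either at most polynomial or exponential. We show next that it is bounded when the eigenvalues are strictly positive.

\subsection{Performance Analysis}

In this subsection $K$ is reversible with positive eigenvalues, and $W$ has positive entries and at least two different rows. The map $F\mapsto\E[F|X_0]$ identifies $\calH_0$ and $\calH_{1/2}$ with $\R^r$, equipped with the nondegenerate inner products $\ip fg$ and $\ip f{Kg}$ of $L^2(p)$.

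Regard a nonnegative $r\times s$ matrix $B'$ as the function $x\mapsto B'_x$, its $x$th row. Then $\|A_{B'}\|^2=\lambda(B'^2)$, where squares are entrywise. The set $\calB=\{B'\ge0:\|A_{B'}\|=1\}$ is compact and contains $B=\sqrt{W/\lambda(W)}$. The matrix of $A_B^*A_B$ is $K(x,x')\,B_x\cdot B_{x'}$, which has positive entries. Its top eigenvalue $1$ is therefore simple, with a positive unit eigenvector $\psi$.

\begin{lemma}\label{lem:gap}
Uniformly in $B'\in\calB$,
\[
Z_{\pm1}(B^2,B'^2)\le Ce^{-cn\|B-B'\|^2},\qquad Z_t(B^2,B'^2)\le e^{-cn}\quad\text{for }|t|\ge2.
\]
\end{lemma}
\begin{IEEEproof}
By reversibility we may take $t\ge1$.

For $t=1$ we have $Z_1=\ip1{(A_{B'}^*A_B)^n1}$. Write $\|A_BA_{B'}^*A_B\|=1-\eta$, and let this norm be attained at a unit vector $\phi$. Put $w=A_B\phi$ and $\chi=A_{B'}^*w$. The norms of $w$, $\chi$ and $A_B\chi$ all lie in $[1-\eta,1]$. By the spectral gap of $A_B^*A_B$, each of $\phi$ and $\chi$ is within $O(\sqrt\eta)$ of $\pm\psi$. Moreover
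\[
\|A_{B'}\chi-w\|^2=\|A_{B'}\chi\|^2-2\|\chi\|^2+\|w\|^2\le1-\|\chi\|^2\le2\eta.
\]
So $A_{B'}\psi$ is within $O(\sqrt\eta)$ of $\pm A_B\psi$. These two vectors have nonnegative inner product, so the plus sign may be used. Since $\psi>0$ and the inner products are nondegenerate, $\|B-B'\|=O(\sqrt\eta)$. Finally $Z_1\le(1-\eta)^{\lfloor n/2\rfloor}$, which is the first claim.

For $t\ge2$, return to the construction in Lem.~\ref{lem:key}. Each of the $n$ applications of $A_B$ is followed by $A_{B''}^*$, where $B''$ is $B'$ or the constant $1$, and this operator leaves the factor just created untouched. By compactness, it suffices to show that the composite of the two has norm less than one.

Suppose it preserves the norm of a nonzero vector. That vector must be $\psi\otimes\zeta$ for some $\zeta\neq0$. For each $y$, the vector $(\psi B(\cdot,y))\otimes\zeta$ must then equal $A_{B''}\phi_y$, where $\phi_y$ is a top eigenvector of $A_{B''}^*A_{B''}$. That is,
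\[
\phi_y(x)B''_x=\psi(x)B(x,y)\,\zeta\qquad\text{for all }x,y.
\]
The rows of $B''$ are thus nonzero, parallel and nonnegative. So $A_{B''}^*A_{B''}$ has positive entries and a simple top eigenvalue. All the $\phi_y$ are then proportional, and $B$ has rank one. This makes the rows of $W$ equal, a contradiction.
\end{IEEEproof}

\begin{theorem}\label{thm:const}
Let the Markov source be reversible with positive eigenvalues. Let $W$ have positive entries and at least two different rows. There are $c,C>0$, depending only on $K$ and $W$, such that for all large $n$,
\[
c\,\frac{\lambda(W)^n}{\sqrt n}\le P_e^*(W)\le P_e(\Phi_J;W)\le C\,\frac{\lambda(W)^n}{\sqrt n}.
\]
\end{theorem}
\begin{IEEEproof}
Write $\lambda=\lambda(W)$. For $B'$ near $B$ and $t=\pm1$, let $\nu'$ be the law proportional to $\mu(dx)\prod_iB(x_i,y_i)B'(x_{i+t},y_i)$. Under $\nu'$, the $n+1$ pixels involved form an inhomogeneous Markov chain. Its transition probabilities are bounded below, because the weights $K(x,x')\,B_x\cdot B'_{x'}$ are bounded above and below. Given the pixels, the outputs are independent, and their probabilities are bounded below.

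\emph{Converse.} It suffices to treat odd $n$. With $B'=B$ and $t=1$, the law $\nu'$ is the law $\nu$ of \eqref{eq:nu}. Covariances under $\nu$ decay geometrically, so $\mathrm{Var}_\nu S\le Cn$. Also $S'$ has the same law as $S$. By Chebyshev's inequality, some interval of length $C\sqrt n$ contains both $S$ and $S'$ with probability at least $\frac12$. Cut it into unit intervals and apply Lem.~\ref{lem:conv}. Since $Z_1(W,W)\ge\lambda^n\ip1\psi^2$, the lower bound follows.

\emph{Achievability.} We refine the proof of Thm.~\ref{thm:univ}. By compactness, $J(T)$ is attained at $V_T=B_T^2$ for some $B_T\in\calB$. Fix a small $\delta>0$. By \eqref{eq:pair} and Lem.~\ref{lem:gap}, the terms with $|t|\ge2$ or $\|B_T-B\|>\delta$ contribute at most $CM(n+1)^{rs}e^{-cn}\lambda^n$ in total. This is negligible.

Now let $t=\pm1$ and $\|B_T-B\|\le\delta$. Let $\calN$ be a maximal $n^{-1/2}$-separated subset of $\{B'\in\calB:\|B'-B\|\le\delta\}$. The objective in \eqref{eq:J} is smooth near $B$, since the Perron root is simple. Its second derivatives are bounded uniformly in $T$, and its gradient vanishes at $B_T$. Replacing $B_T$ by the nearest point of $\calN$ thus lowers it by at most $C/n$. So an error of this kind implies that, for some $B'\in\calN$,
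\[
\ell=\log\frac{(B'^2)^n_t}{(B^2)^n_0}\ge-C .
\]
For a given $B'$, this event has probability
\begin{equation}\label{eq:tilt}
\lambda^nZ_t(B^2,B'^2)\,\E_{\nu'}\big[e^{-\ell/2}\mathbf 1\{\ell\ge-C\}\big].
\end{equation}

Choose $a,a'$ with $W(\cdot|a)\ne W(\cdot|a')$, and let $N$ count the indices with $(x_i,x_{i+t})=(a,a')$. Given $x$, and for small $\delta$, each such index contributes to $\ell$ an independent term with two values at distance at least $c$, each of probability at least $c$. By the Kolmogorov--Rogozin inequality \cite{Rogozin}, a sum containing $N$ such terms lies in any unit interval with probability at most $C(1+N)^{-1/2}$. Under $\nu'$, $N$ stochastically dominates a binomial variable with parameters $\lfloor n/2\rfloor$ and $c$. Hence every unit interval has probability at most $C/\sqrt n$ under the law of $\ell$.

Summing over unit intervals bounds the expectation in \eqref{eq:tilt} by $C/\sqrt n$. By Lem.~\ref{lem:gap}, these errors have total probability at most
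\[
\frac{C\lambda^n}{\sqrt n}\sum_{B'\in\calN}e^{-cn\|B'-B\|^2}.
\]
The sum is bounded, because $\calN$ has $O(k^{rs})$ points within distance $k/\sqrt n$ of $B$.
\end{IEEEproof}

As an example, take a symmetric binary chain that changes value with probability $q\in(0,1)$. Let $z=\sum_y\sqrt{W(y|1)W(y|2)}$. For $q\le\frac12$ the optimal exponent is $-\log(1-q+qz)$, and $\Phi_J$ attains it. For $q<\frac12$ and channels as in Thm.~\ref{thm:const}, it loses only a constant factor. For $q>\frac12$, no decoder is universal.

\subsection{Suboptimality of MMI}

Since $J$ is essentially mutual information for independent pixels, one might hope that MMI remains universal whenever some decoder is. It does not.

\begin{theorem}\label{thm:mmi}
If $s\ge3$, MMI is not universal for any Markov source that is not i.i.d.
\end{theorem}
\begin{IEEEproof}
By Thm.~\ref{thm:iff} we may assume that the source is reflection positive. Consider a channel $W$ with three outputs and positive entries. Let $\lambda$ and $\psi>0$ be the Perron root and eigenvector of \eqref{eq:perron} for $V=W$, with $\sum p\psi^2=1$.

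Let $R(x,y,x')$ be a positive distribution with $R_X=R_{X'}$. Draw a chain with transitions $R(x'|x)$ and outputs $Y_i\sim R(\cdot|X_i,X_{i+1})$. Then $\hat P_0\to R_{XY}$ and $\hat P_1\to R_{X'Y}$. If $I(R_{X'Y})>I(R_{XY})$, MMI prefers the next delay to the true one. That delay is a candidate for at least half the values of $\tau$. A change of measure then shows that the error probability of MMI is at least $e^{-n\mathcal E(R)-o(n)}$, where
\[
\mathcal E(R)=\sum R(x,y,x')\log\frac{R(y,x'|x)}{K(x,x')W(y|x)}.
\]
By Thm.~\ref{thm:ml}, it suffices to find such an $R$ with $\mathcal E(R)<-\log\lambda$.

Define
\[
R^*(x,y,x')=\lambda^{-1}p(x)K(x,x')\psi(x)\psi(x')\sqrt{W(y|x)W(y|x')}.
\]
It is symmetric in $x$ and $x'$, and direct substitution gives
\[
\mathcal E(R)=-\log\lambda+D(R_{YX'|X}\|R^*_{YX'|X}\,|\,R_X)+\tfrac12\sum(R_{X'Y}-R_{XY})\log W .
\]
Fix $a\ne a'$ and a vector $w\in\R^3$ with zero sum. Obtain $R$ from $R^*$ by adding $\eta w(y)$ to the entries $(a',y,a)$. Put
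\[
u(y)=\log\frac{W(y|a)}{W(y|a')},\qquad
v(y)=\log\frac{\sum_xK(a,x)\psi(x)\sqrt{W(y|x)}}{\sum_xK(a',x)\psi(x)\sqrt{W(y|x)}}.
\]
Then $\log(R^*_{XY}(a,y)/R^*_{XY}(a',y))$ equals $u(y)/2+v(y)$ plus a constant. The laws $R_{XY}$ and $R_{X'Y}$ have the same marginals, so
\begin{align*}
\mathcal E(R)&=-\log\lambda+\tfrac\eta2\,w\cdot u+O(\eta^2),\\
I(R_{X'Y})-I(R_{XY})&=\eta\,w\cdot(u/2+v)+O(\eta^2).
\end{align*}
If $u$, $v$ and $(1,1,1)$ are linearly independent, choose $w$ with $w\cdot u=-1$ and $w\cdot v=1$. A small $\eta>0$ then gives the required $R$.

It remains to choose $W$. The source has a second positive eigenvalue, so $\mathrm{tr}\,K>1$ and $K(a,a)>p(a)$ for some $a$. Since $p(a)$ is an average of the numbers $K(x,a)$, some $a'$ has $K(a',a)<K(a,a)$. The function
\[
\varphi(\gamma)=\log\frac{1+K(a,a)(e^\gamma-1)}{1+K(a',a)(e^\gamma-1)}
\]
is positive and bounded for $\gamma>0$. So there are $\gamma_1,\gamma_2>0$ with $\varphi(\gamma_1)/\gamma_1\ne\varphi(\gamma_2)/\gamma_2$. Let $W(y|x)=\epsilon\exp(2\gamma_y\mathbf 1\{x=a\})$ for $y=1,2$, with the remaining mass on $y=3$. As $\epsilon\to0$,
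\[
\psi\to1,\qquad u\to(2\gamma_1,2\gamma_2,0),\qquad v\to(\varphi(\gamma_1),\varphi(\gamma_2),0).
\]
Hence the three vectors are independent for small $\epsilon$.
\end{IEEEproof}

\subsection{Unknown Sources}

The decoder $\Phi_J$ depends on $K$. Whether this can be avoided depends on how much of the reference is available.

\begin{theorem}\label{thm:source}
\begin{enumerate}
\item If $m/n\to\infty$, one decoder, depending on neither $K$ nor $W$, is universal for every reflection positive Markov source.
\item If $m=2$, there are two reflection positive Markov sources for which no single decoder is universal.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Use the empirical transition matrix $\hat K$ of the observed reference in \eqref{eq:perron} and \eqref{eq:J}. Fix $\eta>0$. By (A), all ratios $\hat K(x,x')/K(x,x')$ lie in $[e^{-\eta},e^\eta]$, except with probability $e^{-cm}=e^{-\omega(n)}$. The Perron root is monotone in the entries, so $J$ then changes by at most $\eta$. This multiplies \eqref{eq:pair} by at most $e^{\eta n}$, and $\eta$ is arbitrary.

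2) Let the pixel values be $x=(u,v)\in\{\pm1\}^2$. For small $\beta>0$, set
\[
K_j(x,x')=\tfrac14\big(1+\beta f_j(x)f_j(x')\big),\qquad f_1=u+2v,\quad f_2=2u+v.
\]
Both matrices are symmetric and positive semidefinite. Let $W_1$ output $u$ and $W_2$ output $v$, without noise. For both pairs $(K_j,W_j)$, \eqref{eq:perron} gives $\lambda=(1+\beta)/2+O(\beta^2)$. The optimal exponent is thus $\log2-\beta+O(\beta^2)$.

Under an auxiliary law $R$, let the $u_i$ be independent uniform signs and let $v_{i+1}=u_i=Y_i$. These data are consistent with $(K_1,W_1,\tau=0)$ and with $(K_2,W_2,\tau=1)$. Since $\E_R[f_j(X_i)f_j(X_{i+1})]=2$ for both $j$, the normalized log-likelihood ratio of $R$ against either hypothesis tends to $\log2-2\beta+O(\beta^2)$. Any decoder rejects one of the two delays with $R$-probability at least $\frac12$. Under the corresponding pair, a change of measure shows that its error probability is exponentially larger than the optimum.
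\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We determined the error exponent of translation estimation for all reflection positive images and attained it without knowledge of the channel. For Markov sources, reflection positivity is exactly the condition under which this is possible. The optimality of MMI does not survive correlation between pixels, and the score $J$ takes its place. For reversible chains with positive eigenvalues, this score comes within a constant factor of the best channel-aware error probability.

Several questions remain. Our results cover translations, and they assume that the second image is a memoryless observation of the reference. They do not cover rotations, or two noisy views of a hidden correlated scene. In two or more dimensions, the necessity result is proved only at high temperature, and our bound on the cost of universality contains a boundary factor $e^{O(L^{d-1})}$. It would be useful to know whether that factor can be replaced by a constant, as it can for chains.

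\end{document}
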